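\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Complexity and Inapproximability of Graph Rewiring for Oversmoothing and Oversquashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rewiring methods for Graph Neural Networks edit a few edges of a graph to raise its conductance or its spectral gap. Haghir Chehreghani recently stated that both decision problems are NP-complete and left their approximability open. We show that the two problems are complete for different levels of the polynomial hierarchy. For every fixed rational target in $(0,1/2)$, rewiring for conductance is $\Sigma_2^p$-complete, so it is not in NP unless $\mathsf{NP}=\mathsf{coNP}$. Approximating the required number of edits within $n^{\varepsilon}$ remains $\Sigma_2^p$-hard. For every fixed rational target in $(0,1)$, rewiring for spectral gap is NP-complete, and the number of edits is NP-hard to approximate within any polylogarithmic factor. These results hold whether one allows insertions, deletions or both. We also prove that maximizing the spectral gap under an edit budget has no polynomial-time approximation scheme unless $\mathsf{P}=\mathsf{NP}$.
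\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) computes node representations by repeatedly exchanging messages along edges \cite{kipf}. The input graph is thus both the data and the communication network, and a graph that describes the data well may communicate poorly. Two failures of deep networks are attributed to this.

\textbf{Oversmoothing} is the loss of distinctions between nodes under repeated averaging. Its rate depends on the spectrum of the propagation matrix \cite{li,oono}.

\textbf{Oversquashing} is the loss of long-range information that has to cross a sparse cut \cite{alon,topping}. Conductance measures how sparse the worst cut is.

Rewiring responds by editing the graph. Haghir Chehreghani \cite{source} formalized it as two decision problems. GROC asks whether $K$ edits suffice to reach a given conductance, and GROS asks the same for the spectral gap. That paper states that both are NP-complete and leaves hardness of approximation open. The objectives are close in value by Cheeger's inequality, but an eigenvalue can be checked efficiently, whereas a lower bound on conductance is a claim about exponentially many cuts. Does this separate the two problems? And does either become tractable if we may exceed the budget?

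\subsection{Contributions}

We answer both questions. Below, $n$ is the number of vertices.

\begin{enumerate}
\item \textbf{Conductance:} For every fixed rational threshold in $(0,1/2)$, GROC is $\Sigma_2^p$-complete. It is $\Sigma_2^p$-hard even to distinguish graphs that need at most $K$ edits from graphs that need more than $n^\varepsilon K$, for an absolute $\varepsilon>0$. For every fixed $K$ the problem is coNP-complete (Theorem~\ref{thm:groc}).

\item \textbf{Spectral Gap:} GROS is NP-complete for every fixed rational threshold in $(0,1)$, and polynomial at the two endpoints. In the hard range, the number of edits is NP-hard to approximate within $(\log n)^c$ for every $c$. The factor rises to $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms (Theorem~\ref{thm:gros}).

\item \textbf{No Approximation Scheme:} The largest spectral gap reachable with $K$ edits is NP-hard to approximate within some constant factor (Theorem~\ref{thm:apx}).
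\end{enumerate}

The hardness results in the first two items also hold when only insertions, or only deletions, are permitted.

\subsection{Related Work}

\textbf{Graph rewiring for GNNs.}
Practical methods choose edits by curvature \cite{topping} or by their estimated effect on the spectral gap, using insertions \cite{fosr} or deletions \cite{pruning}. This is why we treat the restricted edit models alongside the general one.

\textbf{Complexity of rewiring.}
The closest work is \cite{source}, whose definitions we adopt. We cannot use its proofs. Both reductions there set $K=0$, where GROS is solvable in polynomial time, and both send YES instances to NO instances. They rely on embedding an arbitrary graph as an induced subgraph of a cubic graph, which is impossible once a degree exceeds three. The argument that GROC is in NP computes conductance by maximum flow, although conductance is NP-hard to compute \cite{sima}. Theorem~\ref{thm:groc} strengthens the hardness claimed for GROC and refutes its membership in NP unless $\mathsf{NP}=\mathsf{coNP}$. Theorem~\ref{thm:gros} proves and strengthens the claim about GROS.

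\textbf{Augmenting algebraic connectivity.}
Ghosh and Boyd \cite{ghosh} studied adding $K$ edges to maximize the second eigenvalue of the unnormalized Laplacian. Mosk-Aoyama \cite{mosk} proved the exact problem NP-hard. Approximation algorithms are due to Kolla et al.\ \cite{kolla} and to Yalamanchili and Bhaskara \cite{yb}, who obtain a constant factor with $O(K)$ edges. The normalized objective differs in that an insertion can hurt and a deletion can help.

\textbf{Blocking problems and sparse solutions.}
Destroying all solutions of an NP problem with few deletions is often $\Sigma_2^p$-complete; see Rutenburg \cite{rutenburg} for cliques and Gr\"une and Wulf \cite{grune} for a general theory. Umans \cite{umans} introduced the use of dispersers and codes to obtain polynomial gaps at this level. Our Lemma~\ref{lem:select} is a version of his result on Succinct Set Cover. Lemma~\ref{lem:sparse}, on sparse solutions of linear systems, follows Arora et al.\ \cite{abss} and Amaldi and Kann \cite{amaldi}. We prove both lemmas for completeness and do not claim them as new.

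Our contribution is to realize these problems in simple unweighted graphs, at any prescribed threshold in the stated ranges, when every pair of vertices may be edited.

\section{Preliminaries}

\subsection{Basic Graph Notation}

Graphs $G=(V,E)$ are simple and undirected, and $n=|V|$. We write $A$ for the adjacency matrix, $d_v$ for the degree of $v$, and $D$ for the diagonal matrix of degrees. The all-ones vector and matrix are $\mathbf 1$ and $J$. An \emph{edit} inserts or deletes one edge. It \emph{touches} a vertex set if the set contains one of its endpoints. Hardness always refers to deterministic many-one reductions.

\subsection{Conductance and the Spectral Gap}

For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$ and let $\vol(S)=\sum_{v\in S}d_v$. The conductance $\phi(G)$ is the minimum of $|\partial S|/\vol(S)$ over all $S$ with $0<\vol(S)\le\vol(V)/2$.

Put $\tilde A=A+I$ and $\tilde D=D+I$. The propagation matrix is $\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$, and $\mu_2(G)$ denotes its second largest eigenvalue. The spectral gap is
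\begin{equation}\label{eq:rayleigh}
1-\mu_2(G)=\min_{x\text{ nonconstant}}\frac{\mathcal E(x)}{\Var(x)},
\end{equation}
where $\mathcal E(x)=\sum_{uv\in E}(x_u-x_v)^2$ and $\Var(x)=\min_{c\in\mathbb R}\sum_v(d_v+1)(x_v-c)^2$.

\section{Rewiring for Oversquashing via Conductance}

\subsection{Problem Formulation}

\begin{definition}[GROC \cite{source}]
The input is a graph $G$, a budget $K\ge0$ and a rational $\phi_0\in[0,1]$. The question is whether at most $K$ edits can turn $G$ into a graph $G'$ with $\phi(G')\ge\phi_0$.
\end{definition}

Let $\opt(G)$ be the least number of edits that reaches the threshold. Let $\opt^+(G)$ and $\opt^-(G)$ be the same quantity with only insertions and only deletions, respectively. Each is $\infty$ if the threshold cannot be reached. Clearly $\opt\le\min(\opt^+,\opt^-)$.

\subsection{Block Graphs}

Our first two reductions prescribe the degrees between large blocks of vertices and need the structure inside the blocks to be irrelevant. The next lemma achieves this with two standard tools, equitable partitions and Cayley graphs generated by lines (see, e.g., \cite{bh}).

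\begin{lemma}[Block Graph]\label{lem:block}
Let $q\ge 2$ be a power of two, let $Q=q^2$, and let $W$ be a symmetric $N\times N$ matrix with entries in $\{0,\dots,Q-1\}$. In time polynomial in $N$ and $q$ one can construct a graph $G(W)$, made of $N$ blocks of $Q$ vertices, such that:
\begin{enumerate}
\item every vertex of block $i$ has exactly $W_{ij}$ neighbors in block $j$;
\item $|\rho^\top A\rho|\le 2qN\|\rho\|^2$ for every vector $\rho$ that sums to zero on each block.
\end{enumerate}
\end{lemma}

\begin{proof}
List the nonzero vectors of $\mathbb F_q^2$ so that the $q-1$ nonzero points of each of the $q+1$ lines through the origin are consecutive. Let $B_w$ consist of the first $w$ vectors. On $[N]\times\mathbb F_q^2$, join $(i,g)$ to $(j,g')$ when $g+g'\in B_{W_{ij}}$. There are no loops because the characteristic is two, and (1) is immediate.

A nontrivial additive character $\chi$ of $\mathbb F_q^2$ is trivial on at most one line. Its sum over the nonzero points of a line is $q-1$ on that line and $-1$ on any other. Since $B_w$ consists of whole punctured lines and at most $q-2$ further points, $|\sum_{g\in B_w}\chi(g)|\le2q$. Hence $A$ acts on $\{v\otimes\chi:v\in\mathbb R^N\}$ as an $N\times N$ matrix with entries of absolute value at most $2q$. These spaces are orthogonal and span the vectors in (2).
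\end{proof}

Every vector on $G(W)$ decomposes as $x=\bar y+\rho$, where $\bar y$ has the constant value $y_i$ on block $i$ and $\rho$ sums to zero on each block. By (1), both $A$ and $D$ preserve this orthogonal decomposition.

\subsection{Pre-processing Quantified Formulas}

A \emph{selection instance} consists of $p$ items, a partition of them into $t\ge1$ nonempty classes, and a set of conflicting pairs that includes all pairs within a class. A \emph{transversal} is a conflict-free set of $t$ items. The \emph{blocking number} $\beta\le p$ is the least size of a set of items that meets every transversal.

Deciding a sentence $\exists x\,\forall u\,\psi(x,u)$, with $\psi$ a Boolean formula, is $\Sigma_2^p$-complete \cite{stockmeyer}. We also use the Guruswami--Sudan algorithm \cite{gs}. Given $m$ distinct points of $\mathbb F^2$, for a finite field $\mathbb F$, it finds all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{km}$ of the points, in time polynomial in $m$ and $|\mathbb F|$.

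\begin{lemma}[Gap Blocking, after \cite{umans}]\label{lem:select}
Given a sentence $\exists x\,\forall u\,\psi(x,u)$ of length at most $\ell$, where $\ell\ge2$, one can compute in time $\ell^{O(1)}$ a selection instance and an integer $\kappa\ge1$ such that $\beta\le\kappa$ if the sentence is true, and $\beta>\ell\kappa$ if it is false.
\end{lemma}

\begin{proof}
Take a prime $\kappa\in[\ell^2,2\ell^2]$. For each Boolean assignment $x$, let $\Gamma_x\subseteq\mathbb F_\kappa^2$ be the graph of the polynomial $\sum_ix_iX^{i-1}$, which has degree less than $\ell$. Call $Z\subseteq\mathbb F_\kappa^2$ \emph{refutable} if $|Z|\le\ell\kappa$ and, for every $x$ with $\Gamma_x\subseteq Z$, some $u$ falsifies $\psi(x,u)$.

Since $\kappa>\sqrt{(\ell-1)\ell\kappa}$, all such $x$ can be listed in polynomial time. Refutability is therefore an NP property. By the Cook--Levin construction there is a polynomial-time computable CNF formula $\Theta(y,z)$, with one variable $y_s$ for each $s\in\mathbb F_\kappa^2$, such that $\Theta(y,\cdot)$ is satisfiable exactly when $\{s:y_s=0\}$ is refutable.

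For each $s$, create a class with two items labeled $y_s$ and $\neg y_s$, and call the first one \emph{special}. For each clause, create a class with one item labeled by each of its literals. Replace every nonspecial item by $\ell\kappa+1$ copies in the same class. Two items conflict if they share a class or have complementary labels.

Suppose the sentence is true, with witness $x$. The labels of any transversal extend to a satisfying assignment of $\Theta$. No refutable set contains $\Gamma_x$, so the transversal includes the special item of some $s\in\Gamma_x$. Thus $\beta\le\kappa$.

Suppose the sentence is false, and forbid any set of at most $\ell\kappa$ items. The set $Z$ of points whose special item is forbidden is refutable. Take a satisfying assignment with $\{s:y_s=0\}=Z$. Every class has a permitted item with a true label, and these items form a transversal. Thus $\beta>\ell\kappa$.
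\end{proof}

\subsection{$\Sigma_2^p$-Completeness of Conductance Maximization}

\begin{theorem}\label{thm:groc}
GROC is $\Sigma_2^p$-complete. Moreover, there is an absolute constant $\varepsilon>0$ such that the following hold for every fixed rational $\phi_0\in(0,1/2)$.
\begin{enumerate}
\item Given a connected graph $G$ and $K\ge1$, it is $\Sigma_2^p$-hard to distinguish
\[
\max(\opt^+(G),\opt^-(G))\le K\qquad\text{from}\qquad\opt(G)>n^\varepsilon K.
\]
\item For every fixed $K\ge0$, GROC is coNP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Membership:} The problem asks whether there exists $G'$ such that every $S$ satisfies a polynomial-time condition, so it is in $\Sigma_2^p$. For fixed $K$ there are polynomially many candidates $G'$. One sparse cut for each certifies a NO answer, so the problem is in coNP.

\textbf{Hardness:} Write $\phi_0=a/b$ with positive integers $a,b$, so $b\ge2a+1\ge3$. From a selection instance we construct, in polynomial time, a connected graph $G$ with
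\begin{equation}\label{eq:sandwich}
\opt(G)\ge\beta/2,\qquad\max(\opt^+(G),\opt^-(G))\le b^2\beta .
\end{equation}
We start from a graph with many cuts of conductance exactly $\phi_0$. We then perturb it so that only the cuts describing transversals fall below $\phi_0$.

For a graph $H$ put $f_H(S)=|\partial_HS|-\phi_0\vol_H(S)$. An edge contributes $1-\phi_0$ to $f_H(S)$ if it leaves $S$, contributes $-2\phi_0$ if it lies inside $S$, and contributes $0$ otherwise. So one edit changes $f_H(S)$ by at most $1$. It changes $\vol(S)-\vol(V\setminus S)$ by at most $2$.

\emph{A quadratic polynomial.} For $y\in\{0,1\}^p$, let $|y|=\sum_iy_i$ and
\[
F(y)=|y|(t-|y|)-\sum_{i\text{ in the first class}}y_i+(p^2+p)\sum_{\{i,j\}\text{ conflicting}}y_iy_j .
\]
If $y$ indicates a transversal, then $F(y)=-1$. Otherwise $F(y)\ge0$: we have $F(0)=0$, a conflict-free $y$ with $0<|y|<t$ gives at least $1-1$, and a single conflict outweighs the first two terms. Using $y_i^2=y_i$, write $F(y)=\sum_ie_iy_i+\sum_{i<j}e_{ij}y_iy_j$ with integer coefficients, and set $e_{ji}=e_{ij}$.

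We use $N=4p+4$ blocks: one for each item, two \emph{anchors} $r,r'$, and $3p+2$ \emph{fillers}. With $i,j$ ranging over distinct items, define
\begin{gather*}
m_{ij}=-(b-a)e_{ij},\qquad m_{ir}=2be_i-\sum_{j\ne i}m_{ij},\\
R=\sum_{i<j}|m_{ij}|+\sum_i|m_{ir}|+b^2p,\qquad m_{rr'}=2R .
\end{gather*}

\emph{The base graph.} Let $q$ be the least power of two with $q\ge\max(3R,2b^2N)$. Put
\[
d=3abq,\qquad\Delta=\frac{Nd}{2\phi_0}=\frac32b^2qN<q^2 .
\]
Let $W_{ij}=d$ for distinct blocks and $W_{ii}=\Delta-(N-1)d=(1-2\phi_0)\Delta+d$. Then $G_0=G(W)$ is $\Delta$-regular. Its Laplacian $D-A$ acts as $2\phi_0\Delta$ on block-constant vectors of sum zero. On vectors that sum to zero on each block it is at least $\Delta-2qN\ge2\phi_0\Delta+qN$, where we used $1-2\phi_0\ge1/b$.

Decompose the indicator of a set $S$ as $\bar y+\rho$. Its component orthogonal to $\mathbf 1$ has squared norm $|S|(1-|S|/n)$, and its Laplacian form equals $|\partial S|$. Hence
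\begin{equation}\label{eq:base}
f_{G_0}(S)\ge\phi_0\Delta|S|\Bigl(1-\frac{2|S|}{n}\Bigr)+qN\|\rho\|^2,
\end{equation}
with equality if $\rho=0$. Call a union of $N/2$ blocks a \emph{bisection}. For $0<|S|\le n/2$ we obtain
\begin{equation}\label{eq:rigid}
f_{G_0}(S)=0\ \text{ if $S$ is a bisection},\qquad f_{G_0}(S)\ge q\ \text{ otherwise}.
\end{equation}
Indeed, if $S$ splits a block then $\|\rho\|^2\ge1-1/Q\ge1/2$. If $S$ is a union of fewer than $N/2$ blocks, the first term of \eqref{eq:base} is at least $2\phi_0\Delta Q/N=dQ$.

\emph{The graph $G$.} For every pair of blocks for which a number $m$ was defined above, insert $m$ edges between them if $m>0$, and delete $|m|$ such edges if $m<0$. This takes $3R-b^2p$ edits. Any two blocks have at least $Q>3R$ edges and at least $Q$ non-edges between them, and each block contains at least $Q$ edges. So these edits and those below are possible. Every cut of $G_0$ has at least $\phi_0\Delta>3R$ edges, so $G$ is connected.

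Let $S$ be a bisection with block indicator $y$. An edge between blocks $i$ and $j$ contributes $(1-\phi_0)(y_i+y_j)-2y_iy_j$ to $f(S)$. By the choice of the numbers $m$,
\begin{equation}\label{eq:energy}
f_G(S)=2(b-a)F(y)\qquad\text{if $S$ contains neither anchor},
\end{equation}
where $F$ is evaluated on the item coordinates.

\emph{Forward direction:} Let $T$ be a set of $\beta$ items meeting every transversal. In the insertion model, add $b^2$ edges between block $i$ and anchor $r$ for each $i\in T$. In the deletion model, delete $b^2$ edges inside block $i$ for each $i\in T$. The resulting graph $G'$ is obtained from $G_0$ by the $2R$ insertions between the anchors and at most $R$ other edits.

Let $0<\vol_{G'}(S)\le\vol_{G'}(V)/2$. Then $\Delta(|S|-|V\setminus S|)\le6R<\Delta$, so $|S|\le n/2$. If $S$ is not a bisection, \eqref{eq:rigid} gives $f_{G'}(S)\ge q-3R\ge0$. For a bisection there are three cases.
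\begin{itemize}
\item If $S$ contains both anchors, then $\vol_{G'}(S)-\vol_{G'}(V\setminus S)\ge4R-2R>0$, which is excluded.
\item If $S$ contains exactly one anchor, then $f_{G'}(S)\ge2R(1-\phi_0)-R\ge0$.
\item If $S$ contains no anchor, each block of $T$ inside $S$ adds $b(b-a)$ (for insertions) or $2ab$ (for deletions) to \eqref{eq:energy}, and the other blocks of $T$ add nothing. Both amounts are at least $2(b-a)$. If $F(y)<0$, then $F(y)=-1$ and $S$ contains a block of $T$. So again $f_{G'}(S)\ge0$.
\end{itemize}
Thus $\phi(G')\ge\phi_0$.

\emph{Reverse direction:} Let $G'$ arise from $G$ by fewer than $\beta/2$ edits. They touch fewer than $\beta\le p$ blocks, so some transversal consists of untouched blocks. At least $2p+2=N/2$ fillers are untouched, and we use some of them to complete the transversal to a bisection $S$. No edit touches $S$, so $f_{G'}(S)=f_G(S)<0$. Both anchors lie outside $S$, which gives $\vol_{G'}(V\setminus S)-\vol_{G'}(S)\ge4R-2R>0$. Hence $\phi(G')<\phi_0$, and \eqref{eq:sandwich} is proved.

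\emph{Conclusion.} For (1), apply Lemma~\ref{lem:select} with $\ell$ the larger of $4b^4$ and the length of the sentence, and set $K=b^2\kappa$. A true sentence gives $\opt^\pm(G)\le K$. A false one gives $\opt(G)>\ell\kappa/2\ge\sqrt\ell\,K$. Since $n\le\ell^c$ for an absolute constant $c$, we may take $\varepsilon=1/(2c)$.

For (2), take a 3-CNF formula and create one class per clause, with $2K+1$ copies of each of its literals and conflicts as in Lemma~\ref{lem:select}. If the formula is unsatisfiable then $\beta=0$, and otherwise $\beta>2K$. By \eqref{eq:sandwich}, $\opt(G)\le K$ exactly when the formula is unsatisfiable.
\end{proof}

\section{Rewiring for Oversmoothing}

\subsection{Spectral Formulation}

\begin{definition}[GROS \cite{source}]
The input is a graph $G$, a budget $K\ge0$ and a rational $\tau\in[0,1]$. The question is whether at most $K$ edits can turn $G$ into a graph $G'$ with $\mu_2(G')\le\tau$.
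\end{definition}

In this section $\opt$ and $\opt^\pm$ refer to this threshold. Let $M_G=\tau\tilde D-\tilde A$. By Sylvester's law of inertia, $\mu_2(G)\le\tau$ if and only if $M_G$ has at most one negative eigenvalue. Inserting an edge $uv$ adds
\begin{equation}\label{eq:edit}
\tau(x_u^2+x_v^2)-2x_ux_v
\end{equation}
to $x^\top M_Gx$, and deleting it subtracts the same amount.

\subsection{Pre-processing Projection Games}

A \emph{projection game} consists of a bipartite multigraph, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value of the game is the largest fraction of edges that one labeling satisfies. We use two known results.
\begin{itemize}
\item For every $c>0$, it is NP-hard to distinguish games of size $s$ and value $1$ from those of value at most $(\log s)^{-c}$ \cite[Corollary~1.4]{ds}.
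\item For every $r\ge1$, a 3-CNF formula of size $\ell$ can be converted in time $\ell^{O(r)}$ into a game whose value is $1$ if the formula is satisfiable and at most $2^{-\Omega(r)}$ otherwise \cite{almss,raz}.
\end{itemize}
For a linear system $C\xi=g$, let $\spr$ be the least number of nonzero entries in a real solution, or $\infty$ if there is no solution.

\begin{lemma}[Sparse Solutions, after \cite{abss,amaldi}]\label{lem:sparse}
A game with $K$ edges can be converted in polynomial time into a system with entries in $\{0,\pm1\}$ such that $\spr\le K$ if the value is $1$, and $\spr\ge K/\delta$ if the value is at most $\delta$.
\end{lemma}

\begin{proof}
Use a variable $\xi_{e,\alpha}$ for each edge and label. Require $\sum_\alpha\xi_{e,\alpha}=1$, and require $\xi_{e,\alpha}=0$ if $\pi_e(\alpha)$ is undefined. For each $\alpha$, require $\xi_{e,\alpha}$ to be equal over all edges with the same left endpoint. For each $\sigma$, require $\sum_{\alpha\in\pi_e^{-1}(\sigma)}\xi_{e,\alpha}$ to be equal over all edges with the same right endpoint. A labeling that satisfies every edge gives a solution with $K$ nonzero entries.

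Conversely, take a solution with $\spr$ nonzero entries. Each left vertex $u$ has a nonempty list $\Lambda_u=\{\alpha:\xi_{e,\alpha}\ne0\}$, where $e$ is any edge at $u$, and $\sum_{e=(u,v)}|\Lambda_u|=\spr$. At a right vertex $v$ the common sums add up to $1$, so some label $\sigma_v$ has a nonzero sum. Every edge $e=(u,v)$ then has some $\alpha\in\Lambda_u$ with $\pi_e(\alpha)=\sigma_v$. Label each $v$ by $\sigma_v$ and each $u$ uniformly from $\Lambda_u$. By convexity, the expected fraction of satisfied edges is at least $K^{-1}\sum_{e=(u,v)}|\Lambda_u|^{-1}\ge K/\spr$.
\end{proof}

\subsection{NP-Completeness at Every Nontrivial Threshold}

\begin{theorem}\label{thm:gros}
GROS is in P for $\tau\in\{0,1\}$ and is NP-complete for every fixed rational $\tau\in(0,1)$. For such $\tau$, consider the problem of distinguishing, for a connected graph $G$ and $K\ge1$,
\[
\max(\opt^+(G),\opt^-(G))\le K\qquad\text{from}\qquad\opt(G)>\gamma(n)K .
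\]
This is NP-hard for $\gamma(n)=(\log n)^c$ and every $c>0$. For $\gamma(n)=2^{(\log n)^{1-\varepsilon}}$ and any $\varepsilon\in(0,1)$, it has no polynomial-time algorithm unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\operatorname{polylog}n})$.
\end{theorem}

\begin{proof}
\textbf{Membership:} The matrix $M_{G'}$ is rational and symmetric, so its negative eigenvalues can be counted in polynomial time by applying Descartes' rule to its characteristic polynomial. Hence GROS is in NP. For $\tau=1$ every graph qualifies. For $\tau=0$ exactly the complete graph does, since two nonadjacent vertices give a principal submatrix $-I_2$ of $M_{G'}$.

\textbf{Hardness:} Write $\tau=a/b$ with integers $0<a<b$. Let $C\xi=g$ be an integer system with $k$ rows and columns $c_1,\dots,c_p$, and let $h\ge1$ be an integer. Let $\nu$ be the maximum of $k$, $p$, $h$, the absolute values of the entries, and a sufficiently large constant depending on $b$. In time $\nu^{O(1)}$ we construct a connected graph $G$ with
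\begin{equation}\label{eq:sandwich2}
\opt(G)\ge\tfrac12\min(\spr,h),\qquad\max(\opt^+(G),\opt^-(G))\le\spr .
\end{equation}

\emph{A quadratic form.} Put $m=\nu^2$. Take real variables $y_0,\dots,y_p$, $z\in\mathbb R^k$ and $w_0,\dots,w_m$. For $1\le s\le p$ and $1\le j\le m$ define
\[
r_s=y_s-\langle c_s,z\rangle,\qquad t_0=w_0-\langle g,z\rangle,\qquad t_j=2w_j-w_{j-1},
\]
and consider
\begin{equation}\label{eq:form}
y_0^2+\sum_{s=1}^pr_s^2+\sum_{j=0}^mt_j^2-w_m^2 .
\end{equation}
The halving chain $w_0,\dots,w_m$ makes the negative term so weak that single edges will compensate for it.

Replace each coordinate of $z$ and each $w_j$ by a sum of $h$ new variables, called its \emph{copies}. Add $h$ \emph{filler} variables that do not occur in the form. We obtain a quadratic form $y^\top\Psi y$ in $N=p+1+h(k+m+2)$ variables, with $\Psi$ symmetric and integral. From now on $y\in\mathbb R^N$ collects all these variables, and $z$ and $w_j$ denote the sums of their copies.

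\emph{The graph $G$.} Let $q$ be the least power of two exceeding $5bN$ and all $|\Psi_{ij}|$. Set
\[
X=4qJ-\Psi,\qquad W=(b-a)X+a\operatorname{diag}(X\mathbf 1)-I .
\]
The entries of $X$ lie in $[3q,5q]$, so those of $W$ are positive and at most $5bqN<Q$. Let $G=G(W)$.

A vertex of block $i$ has $d_v+1=b(X\mathbf 1)_i\ge3bqN$. Therefore $M_G$ acts on block-constant vectors as $a\operatorname{diag}(X\mathbf 1)-(W+I)=-(b-a)X$. On their orthogonal complement, Lemma~\ref{lem:block} bounds it below by $3aqN-1-2qN\ge q$. For $x=\bar y+\rho$ this gives
\begin{equation}\label{eq:M}
x^\top M_Gx\ge(b-a)Q\bigl(y^\top\Psi y-4q(\mathbf 1^\top y)^2\bigr)+q\|\rho\|^2,
\end{equation}
with equality if $\rho=0$. Likewise $D-A$ is positive definite on that complement. As every two blocks are joined by an edge, its kernel consists of the constants, so $G$ is connected.

\emph{Forward direction:} Let $\xi$ be a sparsest solution, with support $T$. The columns in $T$ are independent, so Cramer's rule gives $|\xi_s|\le\nu^{2\nu}$. We make one edit for each $s\in T$.

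In the insertion model, join a vertex $u$ in the block of $y_s$ to a non-neighbor $v$ in the block of $y_0$. We have $x_u^2\ge y_s^2/2-\rho_u^2$ and $x_v^2\le2y_0^2+2\rho_v^2$. By \eqref{eq:edit} the form changes by at least
\[
\frac\tau2x_u^2-\frac2\tau x_v^2\ge\frac\tau4y_s^2-\frac4\tau\bigl(y_0^2+\|\rho\|^2\bigr).
\]
In the deletion model, delete an edge $uv$ inside the block of $y_s$. The change is
\[
(1-\tau)(x_u^2+x_v^2)-(\rho_u-\rho_v)^2\ge\frac{1-\tau}2y_s^2-3\|\rho\|^2 .
\]
Both bounds are at least $y_s^2/(4b)-4b(y_0^2+\|\rho\|^2)$.

Let $G'$ be the resulting graph and let $\eta=1/(4b(b-a)Q)$. Since $4bp\le q$, the terms in $y_0^2$ and $\|\rho\|^2$ of \eqref{eq:M} absorb all the losses. On the hyperplane $\mathbf 1^\top y=0$ we are left with
\[
x^\top M_{G'}x\ge(b-a)Q\,(\Omega-w_m^2),\qquad\Omega=\sum_sr_s^2+\sum_jt_j^2+\eta\sum_{s\in T}y_s^2 .
\]
Unrolling the chain and using $g=\sum_{s\in T}\xi_sc_s$, we find
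\[
w_m=\sum_{j=1}^m2^{-(m-j+1)}t_j+2^{-m}\Bigl(t_0+\sum_{s\in T}\xi_s(y_s-r_s)\Bigr).
\]
By Cauchy--Schwarz,
\[
w_m^2\le\Bigl(\frac13+4^{-m}\bigl(1+(1+\eta^{-1})\|\xi\|^2\bigr)\Bigr)\Omega\le\Omega .
\]
The last step holds for large $\nu$, because $m=\nu^2$, $\|\xi\|^2\le\nu^{4\nu+1}$ and $\eta^{-1}=\nu^{O(1)}$. Thus $M_{G'}$ is positive semidefinite on a hyperplane, and $\mu_2(G')\le\tau$.

\emph{Reverse direction:} Let $G'$ arise from $G$ by fewer than $\frac12\min(\spr,h)$ edits. Let $T$ be the set of $s\in\{1,\dots,p\}$ for which the block of $y_s$ is touched. Since $|T|<\spr$, the vector $g$ is not spanned by the columns in $T$. So some $z$ has $\langle g,z\rangle=1$ and $\langle c_s,z\rangle=0$ for all $s\in T$. Put $y_0=0$, $y_s=\langle c_s,z\rangle$ and $w_j=2^{-j}$. Then \eqref{eq:form} equals $-4^{-m}$.

Fewer than $h$ blocks are touched. We can therefore place the value of each coordinate of $z$ and each $w_j$ on an untouched copy, and set its other copies to zero. Let $e\in\mathbb R^N$ be the unit vector of an untouched filler. Set the other fillers to zero and choose this one so that $\mathbf 1^\top y=0$. Since $\Psi e=0$, equality in \eqref{eq:M} shows that $x=\alpha\bar y+\alpha'\bar e$ satisfies
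\[
x^\top M_Gx=-(b-a)Q\,\bigl(4^{-m}\alpha^2+4q\alpha'^2\bigr).
\]
All these vectors vanish on the touched blocks, so $x^\top M_{G'}x=x^\top M_Gx$ by \eqref{eq:edit}. Hence $M_{G'}$ has two negative eigenvalues, and \eqref{eq:sandwich2} is proved.

\emph{Conclusion.} Apply the construction to the system of Lemma~\ref{lem:sparse} with $h=\lceil K/\delta\rceil$. A game of value $1$ gives $\opt^\pm(G)\le K$, and a game of value at most $\delta$ gives $\opt(G)\ge K/(2\delta)$. Here $n$ is polynomial in $1/\delta$ and the size of the game. The first result on projection games yields the polylogarithmic gap, and with it NP-hardness. In the second, take $r=\lceil(\log\ell)^c\rceil$. The reduction then runs in quasi-polynomial time and has gap $2^{\Omega((\log n)^{c/(c+1)})}$, which suffices for large $c$.
\end{proof}

The hardness proof also applies to the loopless normalization $D^{-1/2}AD^{-1/2}$: take $M_G=\tau D-A$ and omit the term $-I$ from $W$.

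\section{Inapproximability and Practical Algorithms}

\subsection{Inapproximability of the Objective}

So far we have fixed the threshold and approximated the budget. We now fix the budget. For conductance, estimating the optimum is already a sparsest cut problem at $K=0$. The spectral gap of a given graph is easy to compute, so any hardness must come from the choice of edits.

We use the APX-hardness of Vertex Cover in cubic graphs \cite{alimonti,almss} in its gap form. There is $\delta\in(0,1)$ such that, given a cubic graph $H$ on $h$ vertices and $K\le h$, it is NP-hard to distinguish whether $H$ has a cover of size at most $K$ or all its covers have size at least $K+\delta h$.

\begin{theorem}\label{thm:apx}
There is $\varepsilon_0>0$ such that it is NP-hard to approximate, within a factor $1+\varepsilon_0$, the largest value of $1-\mu_2(G')$ over graphs $G'$ obtained from $G$ by at most $K$ edits. The same holds if only insertions are allowed.
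\end{theorem}

\begin{proof}
Put $B=\lceil18/\delta\rceil$, $\lambda=3-3/B$ and $s=h^3$. We may assume that $h$ is large, and $o(1)$ refers to $h\to\infty$. The graph $G$ has a clique $C_u$ on $s$ vertices for each $u\in V(H)$, and a clique $C_0$ on $s^2$ vertices. For each edge $e=uv$ of $H$ it has a \emph{link} vertex, adjacent to one vertex of $C_u$, one of $C_v$ and $B-2$ vertices of $C_0$.

A vector with value $0$ on $C_0$, $y_u$ on $C_u$ and $\zeta_e$ on the link of $e$ has energy
\[
\Phi(y,\zeta)=\sum_{e=uv\in E(H)}\bigl((y_u-\zeta_e)^2+(y_v-\zeta_e)^2+(B-2)\zeta_e^2\bigr).
\]
Minimizing over $\zeta$ gives
\begin{equation}\label{eq:schur}
\Phi(y,\zeta)\ge\lambda\|y\|^2-\frac2B\sum_{uv\in E(H)}y_uy_v,
\end{equation}
with equality when $\zeta_{uv}=(y_u+y_v)/B$ for all edges.

\emph{Forward direction:} Let $T$ be a cover of size at most $K$. Insert one edge from $C_u$ to $C_0$ for each $u\in T$. For each edge $uv$ of $H$, named so that $u\in T$, use $\frac2By_uy_v\le\frac13y_u^2+\frac3{B^2}y_v^2$. Summing and applying \eqref{eq:schur},
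\[
\Phi_T:=\Phi(y,\zeta)+\sum_{u\in T}y_u^2\ge\Bigl(\lambda-\frac9{B^2}\Bigr)\|y\|^2\ge\Bigl(\lambda-\frac\delta{2B}\Bigr)\|y\|^2 .
\]
Also $\Phi_T\ge\|\zeta\|^2$.

Take any vector $x$, shifted to have mean zero on $C_0$. Let $y_u$ be its mean on $C_u$, let $\zeta$ be its values on the links, and let $\rho$ be its deviation from the mean within each clique. The clique edges contribute at least $s\|\rho\|^2$ to the energy. On each of the $O(h)$ other edges use $(\alpha+\alpha')^2\ge(1-1/h)\alpha^2-h\alpha'^2$, where $\alpha'$ is the part of the difference due to $\rho$. This yields
\begin{align*}
\mathcal E(x)&\ge(1-1/h)\Phi_T+(s-O(h^2))\|\rho\|^2\\
&\ge\Bigl(1-\frac2h\Bigr)\Bigl(\lambda-\frac\delta{2B}\Bigr)\|y\|^2+\frac1h\|\zeta\|^2+\frac s2\|\rho\|^2 .
\end{align*}
On the other hand, $\Var(x)\le s(s+4)\|y\|^2+(B+1)\|\zeta\|^2+2s^2\|\rho\|^2$. Comparing term by term in \eqref{eq:rayleigh},
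\[
1-\mu_2(G')\ge(1-o(1))\Bigl(\lambda-\frac\delta{2B}\Bigr)s^{-2}.
\]

\emph{Reverse direction:} Suppose every cover has size at least $K+\delta h$, and let $G'$ arise by at most $K$ edits. Contract each $C_u$ to a node, contract $C_0$ and all links to one further node, and keep only the inserted edges. The component of the last node contains at most $K$ vertices of $H$. The set $U$ of the other vertices therefore spans at least $\delta h$ edges of $H$.

Let $y$ be the indicator of $U$, let $\zeta_{uv}=(y_u+y_v)/B$, and let $x$ be the corresponding vector, with value $0$ on $C_0$. The endpoints of an inserted edge either both have value $1$ or both have values in $[0,2/B]$. Deletions cannot increase the energy. Hence, in $G'$,
\[
\mathcal E(x)\le\lambda|U|-\frac{2\delta h}B+\frac{4h}{B^2}\le\Bigl(\lambda-\frac\delta B\Bigr)|U| .
\]
The weights $d_v+1$ sum to some $\omega_1\ge|U|s^2-2h$ on the cliques of $U$, and to some $\omega_0\ge s^4-2h$ on $C_0$. So $\Var(x)\ge(\omega_0^{-1}+\omega_1^{-1})^{-1}\ge(1-o(1))|U|s^2$, and
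\[
1-\mu_2(G')\le(1+o(1))\Bigl(\lambda-\frac\delta B\Bigr)s^{-2}.
\]
The ratio of the bounds in the two directions tends to a constant greater than $1$.
\end{proof}

\subsection{Consequences for Heuristic Algorithms}

A natural guarantee for a heuristic would be to match the best $K$-edit rewiring while using somewhat more edits. For the spectral gap, Theorem~\ref{thm:gros} excludes this in polynomial time for any polylogarithmic overhead, unless $\mathsf P=\mathsf{NP}$. For conductance, Theorem~\ref{thm:groc} excludes an overhead of $n^\varepsilon$ even for polynomial-time algorithms with a SAT oracle, unless $\Sigma_2^p=\mathsf P^{\mathsf{NP}}$, since one more oracle call checks the output. Moreover, unless $\mathsf{NP}=\mathsf{coNP}$, GROC cannot be translated in polynomial time into the feasibility of an integer program.

\section{Discussion}

The first two reductions handle unrestricted edits in the same way. A failure to meet the threshold has a witness, either a sparse cut or a negative plane of $M_G$. We arrange for so many witnesses that any small set of edits misses one entirely, so the reverse directions never need to analyze what an edit does. The difference in complexity comes from the witnesses: a negative plane is found by linear algebra, while finding a sparse cut is NP-hard.

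We have kept the problem names of \cite{source}. A larger spectral gap is more commonly used against oversquashing \cite{fosr}, and it tends to accelerate smoothing \cite{oono}. Our theorems concern the formal objectives and hold under either reading.

Several questions remain. We have not classified fixed conductance thresholds $\phi_0\ge1/2$. A random bipartition shows that graphs of maximum degree $o(|E|)$ have conductance at most $1/2+o(1)$, so thresholds above $1/2$ force dominant hubs. Our graphs have polynomially large degrees, and the bounded-degree case is not covered. Finally, by \eqref{eq:sandwich2}, any stronger inapproximability for sparse solutions of integer systems with polynomially bounded entries carries over to GROS.

\section{Conclusion}

Rewiring for conductance is $\Sigma_2^p$-complete and rewiring for spectral gap is NP-complete, already at fixed thresholds and with a single type of edit. In both problems the required number of edits is hard to approximate within factors that grow with the graph, and the best spectral gap under a budget has no approximation scheme unless $\mathsf P=\mathsf{NP}$. Efficient methods that stay near the optimal budget must therefore, in the worst case, give up part of the objective.

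\begin{thebibliography}{99}
\small
\bibitem{alimonti} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.} 237, 2000.
\bibitem{alon} U.~Alon and E.~Yahav. On the bottleneck of graph neural networks and its practical implications. \emph{ICLR}, 2021.
\bibitem{amaldi} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoret. Comput. Sci.} 209, 1998.
\bibitem{abss} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.} 54, 1997.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{bh} A.~E. Brouwer and W.~H. Haemers. \emph{Spectra of Graphs}. Springer, 2012.
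\bibitem{ds} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014. arXiv:1305.1979.
\bibitem{ghosh} A.~Ghosh and S.~Boyd. Growing well-connected graphs. \emph{IEEE CDC}, 2006.
\bibitem{grune} C.~Gr\"une and L.~Wulf. The complexity of blocking all solutions. arXiv:2502.05348, 2025.
\bibitem{gs} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory} 45, 1999.
\bibitem{source} M.~Haghir Chehreghani. On the complexity of optimal graph rewiring for oversmoothing and oversquashing in graph neural networks. arXiv:2603.26140, 2026.
\bibitem{pruning} A.~Jamadandi, C.~Rubio-Madrigal and R.~Burkholz. Spectral graph pruning against over-squashing and over-smoothing. \emph{NeurIPS}, 2024.
\bibitem{fosr} K.~Karhadkar, P.~K. Banerjee and G.~Mont\'ufar. FoSR: First-order spectral rewiring for addressing oversquashing in GNNs. \emph{ICLR}, 2023.
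\bibitem{kipf} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{kolla} A.~Kolla, Y.~Makarychev, A.~Saberi and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. \emph{STOC}, 2010.
\bibitem{li} Q.~Li, Z.~Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
\bibitem{mosk} D.~Mosk-Aoyama. Maximum algebraic connectivity augmentation is NP-hard. \emph{Oper. Res. Lett.} 36, 2008.
\bibitem{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{rutenburg} V.~Rutenburg. Propositional truth maintenance systems: classification and complexity analysis. \emph{Ann. Math. Artif. Intell.} 10, 1994.
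\bibitem{sima} J.~\v{S}\'ima and S.~E. Schaeffer. On the NP-completeness of some graph cluster measures. \emph{SOFSEM}, 2006.
\bibitem{stockmeyer} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3, 1976.
\bibitem{topping} J.~Topping, F.~Di Giovanni, B.~P. Chamberlain, X.~Dong and M.~M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. \emph{ICLR}, 2022.
\bibitem{umans} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.
\bibitem{yb} P.~Yalamanchili and A.~Bhaskara. Edge augmentation to improve algebraic connectivity. arXiv:2612.09517, 2026.
\end{thebibliography}

\end{document}
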